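\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tobs}{t_{\mathrm{obs}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Effective Resistance Dichotomy for Online Learning of Kron-Reduced Swing Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a power grid with $N$ generators must be observed before its dynamic state matrix is known to a given accuracy in spectral norm. The model is the linearized swing dynamics with white noise forcing, bounded machine parameters, bounded total susceptance per bus, and a noiseless PMU at every generator. Eliminating the load buses makes the state matrix dense, and we put no bound on their number. For every family of networks closed under disjoint unions we prove a dichotomy. If effective resistance balls of each fixed radius contain boundedly many buses, a linear program that does not know the topology reaches any fixed accuracy from $O(\log N)$ observation time. Otherwise, at some fixed accuracy, every estimator needs time $\Omega(\sqrt N)$ in the worst case. Planar networks fall on the first side, also when a controlled amount of line crossing is allowed. Their minimax time for a small accuracy $\varepsilon\ge N^{-1/10}$ is $\varepsilon^{-4}\log N$, up to a factor $\log^4(1/\varepsilon)$. Subgraphs of the cubic lattice, although sparse, need time $\Omega(N)$.
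\end{abstract}

\section{Introduction}

The dynamic state matrix of a transmission grid can be treated as constant for only tens of minutes. Lokhov, Vuffray, Shemetov, Deka and Chertkov \cite{lokhov} made this the central constraint of their learning problem: the matrix has to be recovered from the ambient Phasor Measurement Unit (PMU) data of one such window, with no knowledge of the parameters. They showed that least squares meets the constraint on a system of ten generators. The window does not grow with the grid, however, while their unconstrained estimator does not exist until the number of samples exceeds twice the number $N$ of generators. Whether online learning scales to large grids depends on how the necessary observation time grows with $N$.

Existing theory leaves this open. Covariance inversion \cite{wang} and sharp analyses of least squares \cite{simchowitz} need at least linearly many samples. Logarithmic dependence on $N$ is known for stable systems with sparse drift \cite{bento,gaiffas}. The closest result, by Han, Lu and Liu \cite{han}, allows each equation of a stationary autoregression to be only approximately sparse. Its bounds require the transition matrix to be a strict contraction, and they involve norms of the stationary covariance and its inverse. The model of \cite{lokhov} has a zero eigenvalue and no stationary covariance. It is also dense, because Kron reduction \cite{dorfler} couples any two generators joined by a path of load buses. Sparse plus low-rank methods \cite{cpw,jalali} need latent effects of low rank, whereas loads usually outnumber generators.

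We determine which families of networks can be learned in logarithmic time in spectral norm. We assume linearized dynamics, white noise forcing, bounded local parameters and exact measurements at all generators. For families closed under disjoint unions, the criterion is that only boundedly many buses lie within any given effective resistance of a bus. When it fails, the worst-case time jumps to at least order $\sqrt N$ (Theorem~\ref{th:dichotomy}). For planar grids we also find the dependence on the accuracy $\varepsilon\ge N^{-1/10}$, up to a logarithmic factor (Theorem~\ref{th:planar}). Sparsity of the physical network is not enough: the square lattice is on the logarithmic side, and the cubic lattice needs linear time (Proposition~\ref{pr:cubic}).

The upper bounds rest on two results. The first estimates every coupling at the rate $\sqrt{\log N/\tobs}$, with no sparsity or stationarity assumption. It combines the Dantzig selector \cite{candes,han} with lagged differences as instruments, an idea from econometrics \cite{arellano}, and with thresholding \cite{bickel}. The second shows that the couplings too weak to be detected are jointly small in spectral norm. Effective resistance has been used before to sparsify graphs \cite{srivastava} and to cluster them \cite{alev}. Spectral sparsification samples and reweights weak edges, which requires knowing them, so it does not give the bound needed here. In the planar case we build on circle packing separators \cite{spielmanteng,harpeled}.

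Section~\ref{sec:form} fixes the model. Section~\ref{sec:est} describes the estimator and states the main results, Section~\ref{sec:case} examines specific networks, and Section~\ref{sec:disc} discusses limitations. The longer proofs are collected in the appendices.

\section{Problem formulation}\label{sec:form}

A network $G$ is a finite graph, not necessarily connected. Its vertices are buses and its edges $e$ are lossless lines with susceptances $b_e>0$, which absorb the constant voltage magnitudes. We always assume
\begin{equation}
\textstyle\sum_{e\ni u} b_e\le\Lambda\quad\text{for every bus }u. \label{eq:degree}
\end{equation}
An arbitrary set $\V$ of $N\ge2$ buses, labelled in an arbitrary order, carries generators. The other buses are passive loads. The Kron reduction of $G$ is the symmetric matrix $L$ with
\begin{equation}
x^\top Lx=\min_{\phi:\ \phi|_{\V}=x}\ \sum_{e=uv}b_e(\phi_u-\phi_v)^2. \label{eq:kron}
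\end{equation}
The effective resistance $R_{uv}$ is the reciprocal of the minimum of the same sum over potentials with $\phi_u-\phi_v=1$. It is a metric, with value $\infty$ between components. The matrix $L$ is the Laplacian of a graph on $\V$ with weights $\beta_{ij}\ge0$, and this graph has the same effective resistances between generators as $G$ \cite{dorfler}. Testing with the indicator of one bus gives
\[
L_{ii}=\textstyle\sum_j\beta_{ij}\le\Lambda,\qquad R_{uv}\ge1/\Lambda\quad(u\ne v).
\]

As in \cite{lokhov}, the angle and speed deviations $X=(\delta,\omega)$ obey
\begin{equation}
d\delta=\omega\,dt,\qquad M\,d\omega=-(L\delta+D\omega)\,dt+\sigma\,dW. \label{eq:swing}
\end{equation}
Here $W$ is a standard Brownian motion in $\mathbb R^N$. The inertia, damping and noise matrices $M,D,\sigma$ are diagonal and unknown, with entries in $[1/\kappa,\kappa]$. The grid is at rest at an unknown time $-t_0\le0$, which may lie arbitrarily far in the past. The dynamic state matrix is
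\[
A_d=\begin{bmatrix}0&I\\-K&-\Gamma\end{bmatrix},\qquad K=M^{-1}L,\quad\Gamma=M^{-1}D .
\]
Its absolute row and column sums are at most $\lambda=1+2\kappa\Lambda+\kappa^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\Lambda$.

A PMU frame reports angle, frequency and rate of change of frequency. We model these as averages over the interval $I_k=((k-1)\tau,k\tau]$:
\[
\bar X_k=\frac1\tau\int_{I_k}X\,dt,\qquad r_k=\frac1\tau\int_{I_k}d\omega,\qquad k=1,\dots,T .
\]
The observation time is $\tobs=T\tau$. We take $\frac1{4\lambda}\le\tau\le\frac1{2\lambda}$; frames from faster devices can be averaged in groups. With $\Theta=[K\ \ \Gamma]$, integrating \eqref{eq:swing} gives the exact relation
\begin{equation}
r_k+\Theta\bar X_k=e_k,\qquad e_k=\frac1\tau M^{-1}\sigma\int_{I_k}dW . \label{eq:frames}
\end{equation}

We measure errors in the spectral norm $\|\cdot\|_2$, because of its role in stability monitoring. If $\|\widehat A_d-A_d\|_2\le\varepsilon$, then the least singular value of $zI-A_d$ is known within $\varepsilon$ for every complex $z$, which gives an enclosure of all eigenvalues.

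For a family $\F$ of networks, let $t^*_\F(N,\varepsilon)$ be the infimum of the observation times for which some estimator achieves $\|\widehat A_d-A_d\|_2\le\varepsilon$ with probability at least $2/3$. This must hold for every $G\in\F$, every placement and labelling of $N$ generators, and all admissible $M,D,\sigma,t_0$. The relevant geometric quantities are
\[
\nu_G(R)=\max_u\#\{v:R_{uv}\le R\},\quad \nu_\F(R)=\sup_{G\in\F}\nu_G(R).
\]

Real transmission lines sometimes cross, so we use a relaxed form of planarity. Draw $G$ in the plane with the lines as simple polygonal arcs that avoid other buses and cross at finitely many points. Cut a line $e$ with $c_e$ crossing points into $c_e+1$ segments, each of susceptance $(c_e+1)b_e$. We call $G$ \emph{$\Lambda$-planar} if, in some drawing, the segments ending at any one bus or crossing point have total susceptance at most $\Lambda$. Every planar network satisfying \eqref{eq:degree} is $\Lambda$-planar. A long line may cross many others if its susceptance is correspondingly small.

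\section{Estimators}\label{sec:est}

\subsection{Linear programming formulation}

Fix a failure probability $p\in(0,1)$ and put
\[
\ell=\ln(100N^2/p),\qquad\zeta=\sqrt{\ell/T},\qquad\eta=C_1\zeta .
\]
Let $Z_k=(\bar X_k-\bar X_{k-1},\,r_k-r_{k-1})\in\mathbb R^{3N}$ be the difference of consecutive frames. For a generator $i$ and a candidate row $\vartheta\in\mathbb R^{2N}$ of $\Theta$, define the residual $\rho_k(\vartheta)=r_{k,i}+\vartheta\bar X_k$. We solve
\begin{equation}\label{eq:LP}
\begin{aligned}
\min_{\vartheta}\ \ &\vartheta_i\\
\text{s.t.}\ \ &\vartheta_i\ge0,\quad\|\vartheta\|_1\le\lambda,\quad\vartheta_{N+j}=0\ \ (j\ne i),\\
&\Big\|\frac1T\sum_{k=4}^T\rho_k(\vartheta)Z_{k-l}\Big\|_\infty\le C_0\zeta\quad(l=1,2),\\
&|\rho_4(\vartheta)|,\ |\rho_T(\vartheta)|\le C_0\sqrt\ell .
\end{aligned}
\end{equation}
From a minimizer we set $\widehat K_{ii}=\vartheta_i$ and $\widehat\Gamma_{ii}=\vartheta_{N+i}$. For $j\ne i$ we set $\widehat K_{ij}=\vartheta_j$ if $|\vartheta_j|>2\eta$, and $\widehat K_{ij}=0$ otherwise. These entries define $\widehat A_d$. The procedure consists of $N$ independent linear programs, and the only prior information it uses is $\kappa$ and $\Lambda$.

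Its error is governed by the matrix $B^\eta$ with zero diagonal and entries
\[
B^\eta_{ij}=\min(\beta_{ij},\eta)\qquad(i\ne j).
\]

\begin{prop}[Entrywise reconstruction]\label{pr:entry}
There are $C_0,C_1\ge1$, depending only on $\kappa$ and $\Lambda$, with the following property. If $G$ satisfies \eqref{eq:degree} and $T\ge\ell$, then with probability at least $1-p$ all programs \eqref{eq:LP} are feasible and, for all $i\neq j$,
\begin{align*}
|\widehat K_{ij}-K_{ij}|&\le3\kappa B^\eta_{ij},\\
|\widehat K_{ii}-K_{ii}|+|\widehat\Gamma_{ii}-\Gamma_{ii}|&\le C\min(\sqrt\eta,\ \eta/L_{ii}).
\end{align*}
In particular,
\begin{equation}
\|\widehat A_d-A_d\|_2\le C\big(\|B^\eta\|_2+\sqrt\eta\big). \label{eq:oracle}
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:entry}.
\end{IEEEproof}

\subsection{Weak lines of the reduced network}

A dense matrix with tiny entries can have spectral norm of order one. The next theorem shows how the geometry of the physical network prevents this. Neither bound depends on the number of eliminated buses.

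\begin{thm}[Weak lines]\label{th:weak}
Let $G$ satisfy \eqref{eq:degree}, with any set of generators.

(a) For all $\eta,R>0$,
\[
\|B^\eta\|_2\le\eta\,\nu_G(R)+2\sqrt{\Lambda/R}.
\]

(b) If $G$ is $\Lambda$-planar, then for all $\eta>0$ and $S,S'\subseteq\V$,
\begin{equation}
\sum_{i\in S,\,j\in S'}B^\eta_{ij}\le800\sqrt{\Lambda\eta\,|S||S'|}. \label{eq:sets}
\end{equation}
In particular, at most $400N\sqrt{\Lambda/\eta}$ reduced lines have susceptance $\eta$ or more. For $\eta\le\Lambda/2$ and an absolute constant $C$,
\begin{equation}
\|B^\eta\|_2\le C\sqrt{\Lambda\eta}\,\ln(\Lambda/\eta). \label{eq:planarnorm}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:weak}.
\end{IEEEproof}

\subsection{Observation time}

\begin{thm}[Dichotomy]\label{th:dichotomy}
Let $\F$ be a family of networks satisfying \eqref{eq:degree}. Suppose that $\F$ is closed under disjoint unions and that some member has a line.

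(a) Suppose $\nu_\F(R)<\infty$ for every $R$. For $0<\varepsilon\le1/2$, the estimator \eqref{eq:LP} achieves $\|\widehat A_d-A_d\|_2\le\varepsilon$ with probability at least $1-p$ whenever
\begin{equation}
\tobs\ge C\big(\varepsilon^{-4}+\varepsilon^{-2}\nu_\F(C\varepsilon^{-2})^2\big)\,\ell . \label{eq:time}
\end{equation}
For each fixed $\varepsilon$ below a threshold depending on $\F$, we have $t^*_\F(N,\varepsilon)=\Theta(\ln N)$ as $N\to\infty$.

(b) Suppose $\nu_\F(R)=\infty$ for some $R$. Then $t^*_\F(N,\varepsilon)\ge c\sqrt N$ for all $\varepsilon\le1/(3R)$ and all large $N$.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:oracle} and Theorem~\ref{th:weak}(a), the error is at most $C(\eta\,\nu_\F(R)+R^{-1/2}+\sqrt\eta)$. Let $R$ be a large multiple of $\varepsilon^{-2}$. It then suffices that $\eta\le c\min(\varepsilon^2,\varepsilon/\nu_\F(R))$, which follows from \eqref{eq:time}. Both lower bounds are proved in Appendix~\ref{app:lower}.
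\end{IEEEproof}

Thus, if any method learns such a family to every fixed accuracy in time $o(\sqrt N)$, then the program \eqref{eq:LP} does so in time $O(\ln N)$.

\begin{thm}[Planar grids]\label{th:planar}
Let $\F$ be the family of all $\Lambda$-planar networks. For $0<\varepsilon\le1/2$, the estimator \eqref{eq:LP} achieves $\|\widehat A_d-A_d\|_2\le\varepsilon$ with probability at least $1-p$ whenever
\[
\tobs\ge C\varepsilon^{-4}\ln^4(1/\varepsilon)\,\ell .
\]
Conversely, for large $N$ and $N^{-1/10}\le\varepsilon\le\Lambda/6$,
\[
t^*_\F(N,\varepsilon)\ge c\,\varepsilon^{-4}\ln N .
\]
The lower bound already holds for forests without load buses.
\end{thm}
\begin{IEEEproof}
The norm $\|B^\eta\|_2$ is nondecreasing in $\eta$. By \eqref{eq:oracle} and \eqref{eq:planarnorm}, the error is therefore at most $\varepsilon$ once $\eta\le c\,\varepsilon^2/\ln^2(1/\varepsilon)$. For the converse, see Appendix~\ref{app:lower}.
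\end{IEEEproof}

In the worst case, then, meshing a planar grid and adding any number of unmeasured load buses costs at most a factor $C\ln^4(1/\varepsilon)$ over the fully observed radial case.

\subsection{Extensions}

\emph{Spatially correlated noise.} Suppose $\sigma$ is any matrix with singular values in $[1/\kappa,\kappa]$. Proposition~\ref{pr:entry} remains true with the threshold $\eta=C_1\sqrt\zeta$, as shown at the end of Appendix~\ref{app:entry}. Time $O(\ln N)$ therefore still suffices at each fixed accuracy for the families in Theorems~\ref{th:dichotomy}(a) and~\ref{th:planar}.

\emph{Frobenius error.} Suppose $G$ is $\Lambda$-planar and $\min_iL_{ii}\ge c_0>0$. Then \eqref{eq:sets} gives $\|B^\eta\|_F^2\le800N\Lambda^{1/2}\eta^{3/2}$, and $\|A_d\|_F^2\ge N$. In the setting of Proposition~\ref{pr:entry}, the relative Frobenius error used in \cite{lokhov} is thus at most $C(\ell/\tobs)^{3/8}$, where $C$ also depends on $c_0$.

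\section{Case study}\label{sec:case}

We examine two analytical examples.

First, connect $k$ generators to one load bus by lines of susceptance $\Lambda/k$. The reduction is a complete graph with weights $\eta=\Lambda/k^2$. A union of $N/k$ such stars has $N(k-1)/2$ reduced lines of susceptance $\eta$, which is of order $N\sqrt{\Lambda/\eta}$. The count in Theorem~\ref{th:weak}(b) is therefore sharp up to its constant. In this example, $k$ generators share a common hub only at the price of ties of strength $1/k$. The hard families of Theorem~\ref{th:dichotomy}(b) are those in which a large mesh of loads imitates a hub whose ties stay of order one.

Second, compare lattices with unit susceptances. Finite subgraphs of $\mathbb Z^2$ are $4$-planar, so Theorem~\ref{th:planar} applies to them. One more dimension changes the answer from logarithmic to at least linear.

\begin{prop}[Cubic lattice]\label{pr:cubic}
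Let $\F$ consist of the finite subgraphs of $\mathbb Z^3$ with unit susceptances. There are absolute constants $c,\varepsilon_0>0$ such that $t^*_\F(N,\varepsilon_0)\ge cN$ for all large $N$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The cause is the one behind P\'olya's recurrence theorem: effective resistance grows with distance in two dimensions and stays bounded in three.

\section{Discussion and conclusions}\label{sec:disc}

Within the model of Section~\ref{sec:form}, a large grid need not require a much longer learning window than a small one, even though its state matrix is dense. What decides the matter is the size of effective resistance balls in the physical network, and planarity is enough to control it.

The results describe scaling. The constants are large and unoptimized, and we make no claim about the number of minutes needed on a particular grid. The guarantee is additive, so it does not give relative accuracy for modes whose stiffness is far below $\varepsilon$. Two gaps remain in the rates. The bounds of Theorem~\ref{th:planar} differ by $\ln^4(1/\varepsilon)$, and we do not determine the exact growth of $t^*_\F$ for each family on the hard side of the dichotomy.

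Measurement noise, temporally correlated forcing, lossy lines and generators without PMUs lie outside the model. It would be interesting to know whether the same criterion survives these changes.

\appendices

\section{Proof of Proposition~\ref{pr:entry}}\label{app:entry}

Write $A=A_d$, $J=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$ and $Q=M^{-1}\sigma\sigma^\top M^{-1}$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{\rm col}$ is the largest absolute column sum. For a row vector $v$ we have $\|vH\|_\infty\le\|v\|_\infty\|H\|_{\rm col}$ and $\|vH\|_\infty\le\|v\|_1\|H\|_{\max}$.

\emph{Step 1: variance bounds.} Drive the system from rest by a deterministic input, $M\dot\omega+D\omega+L\delta=f$. Multiply by $\omega^\top$ and integrate. The final energy $\frac12(\omega^\top M\omega+\delta^\top L\delta)$ is nonnegative, so
\[
\int\omega^\top f\,dt\ge\int\omega^\top D\omega\,dt\ge\kappa^{-1}\int\|\omega\|_2^2\,dt .
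\]
Hence the operator $\mathcal H:f\mapsto\omega$ has norm at most $\kappa$ on $L^2[-t_0,\tobs]$. For the solution of \eqref{eq:swing} and a deterministic vector function $g$, we have $\int g^\top\omega\,dt=\int(\mathcal H^*g)^\top\sigma\,dW$. Therefore
\begin{equation}
\Var\Big(\int g^\top\omega\,dt\Big)\le\kappa^4\int\|g\|_2^2\,dt . \label{eq:passive}
\end{equation}

Call a centered Gaussian scalar sequence $(y_k)$ \emph{tame} if $\Var(\sum_k c_ky_k)\le C\sum_k c_k^2$ for all coefficients $c_k$. Shifts and differences of tame sequences are tame. Every coordinate of $e_k$ is tame. By \eqref{eq:passive}, so is every coordinate of the averaged speed $\bar\omega_k$. The same holds for $\bar\delta_k-\bar\delta_{k-1}=\int h_k\,\omega\,dt$, because $0\le h_k\le1$ and $h_k$ is supported on $I_{k-1}\cup I_k$. Finally, \eqref{eq:frames} gives
\begin{equation}
[\Theta\ \ I]\,Z_k=e_k-e_{k-1}. \label{eq:diff}
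\end{equation}
The rows of $[\Theta\ \ I]$ have $\ell_1$ norm at most $\lambda$. By Minkowski's inequality the coordinates of $r_k-r_{k-1}$ are tame, and so all coordinates of $Z_k$ are tame.

\emph{Step 2: concentration.} Let $y\in\mathbb R^n$ be centered Gaussian with covariance at most $sI$. By \cite[Lemma~1]{laurent}, $\|y\|_2^2$ is within $2s(\sqrt{n\ell}+\ell)$ of its mean with probability at least $1-2e^{-\ell}$. Now let $y,y'$ be jointly Gaussian tame sequences of length at most $T$, and apply this to $y+y'$ and $y-y'$. Since $T\ge\ell$, the average $\frac1T\sum_k y_ky'_k$ is within $C\zeta$ of its mean with probability at least $1-4e^{-\ell}$.

For $l=1,2$, the noise $e_k$ is independent of $Z_{k-l}$. Put
\[
H_l=\frac1T\sum_{k=4}^{T-1}(\bar X_{k+1}-\bar X_k)\,e_{k-l}^\top .
\]
For a suitable $C_0$, the following bounds hold together, except with probability $(40N^2+12N)e^{-\ell}\le p$:
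\begin{gather}
\Big\|\frac1T\sum_{k=4}^Te_kZ_{k-l}^\top\Big\|_{\max}\le C_0\zeta\quad(l=1,2),\label{eq:E1}\\
\|H_l-\E H_l\|_{\max}\le C_0\zeta\quad(l=1,2),\label{eq:E2}\\
\|e_k\|_\infty\le C_0\sqrt\ell\quad(k=1,2,4,T-2,T-1,T).\label{eq:E3}
\end{gather}
We work on this event. By \eqref{eq:frames}, \eqref{eq:E1} and \eqref{eq:E3}, the true row $\Theta_i$ is feasible for \eqref{eq:LP}.

\emph{Step 3: summation by parts.} Let $\vartheta$ be a minimizer. Put $u=\vartheta-\Theta_i$ and $s_k=u\bar X_k=\rho_k(\vartheta)-e_{k,i}$. Both rows are feasible, so $\|\frac1T\sum_{k=4}^T s_kZ_{k-l}\|_\infty\le2C_0\zeta$. Applying \eqref{eq:diff},
\[
\Big\|\frac1T\sum_{k=4}^Ts_k(e_{k-l}-e_{k-l-1})\Big\|_\infty\le2\lambda C_0\zeta .
\]
The sum equals
\[
s_Te_{T-l}-s_4e_{3-l}-\sum_{k=4}^{T-1}(s_{k+1}-s_k)e_{k-l}.
\]
By \eqref{eq:E3} and the last constraint in \eqref{eq:LP}, the two boundary terms contribute at most $4C_0^2\ell/T\le4C_0^2\zeta$ after division by $T$. Thus $\|uH_l\|_\infty\le C\zeta$. Since $\|u\|_1\le2\lambda$, \eqref{eq:E2} yields $\|u\,\E H_l\|_\infty\le C\zeta$.

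Let $\Psi=\frac1\tau\int_0^\tau e^{As}ds$, so that $e^{A\tau}-I=\tau A\Psi$. From $X(t)=\int_{-t_0}^te^{A(t-s)}JM^{-1}\sigma\,dW(s)$ we obtain
\[
\E[\bar X_ke_{k-m}^\top]=e^{A(m-1)\tau}\Psi^2JQ\qquad(m\ge1).
\]
Hence $\E H_l=\frac{T-4}T\,\tau A\Psi^3e^{A(l-1)\tau}JQ$. Note that $T\ge\ell>5$. With $v=uA\Psi^3$, we conclude that
\begin{equation}
\|vJQ\|_\infty\le C\zeta,\qquad\|ve^{A\tau}JQ\|_\infty\le C\zeta . \label{eq:two}
\end{equation}

\emph{Step 4: inversion.} The matrix $Q$ is diagonal with entries at least $\kappa^{-4}$, so it can be removed from \eqref{eq:two}. Write $v=(v_1,v_2)$. The first bound gives $\|v_2\|_\infty\le C\zeta$. The difference of the two gives $\|vA\Psi J\|_\infty\le C\zeta$.

The upper block of $A\Psi J$ is the lower right block $\Psi_{22}$ of $\Psi$, and its lower block has bounded column sums. So $\|v_1\Psi_{22}\|_\infty\le C\zeta$. Because $\tau\|A\|_{\rm col}\le1/2$,
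\[
\|\Psi-I\|_{\rm col}\le\sum_{n\ge1}\frac{2^{-n}}{(n+1)!}\le\frac13 .
\]
Thus $\Psi^{-1}$ and $\Psi_{22}^{-1}$ have column sums at most $3/2$. It follows first that $\|v\|_\infty\le C\zeta$, and then that $\|uA\|_\infty\le C\zeta$.

Let $a$ be the first half of $u$, and let $g=u_{N+i}$ be the only possibly nonzero entry of its second half. The first half of $uA$ is $-g$ times row $i$ of $K$. The second half is $a$, with $g\Gamma_{ii}$ subtracted in position $i$. Therefore
\[
\max_{j\ne i}|a_j|\le C\zeta,\quad|g|K_{ii}\le C\zeta,\quad|a_i-g\Gamma_{ii}|\le C\zeta .
\]
The last two bounds imply $|a_i|K_{ii}\le C\zeta$. Minimality gives $0\le\vartheta_i\le K_{ii}$, so $|a_i|\le K_{ii}$ and $a_i^2\le C\zeta$. Since $\Gamma_{ii}\ge\kappa^{-2}$, also $|g|\le C\sqrt\zeta$. This proves the diagonal bounds.

\emph{Step 5: thresholding.} Choose $C_1$ so that $|a_j|\le\eta$ for $j\ne i$. A retained entry has $|K_{ij}|\ge\eta$ and error at most $\eta$. A discarded entry has error $|K_{ij}|\le3\eta$. In both cases the error is at most $\min(|K_{ij}|,3\eta)\le3\kappa B^\eta_{ij}$. If the absolute entries of a matrix are dominated by those of a nonnegative matrix, so is its spectral norm. This gives \eqref{eq:oracle}.

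\emph{Correlated noise.} Steps 1--3 use only $\|\sigma\|_2\le\kappa$. Let $w$ be $vJ$ or $ve^{A\tau}J$. The row sums of $A$ are bounded, so $\|w\|_1\le C$. Then \eqref{eq:two} gives
\[
\kappa^{-4}\|w\|_\infty^2\le wQw^\top\le\|wQ\|_\infty\|w\|_1\le C\zeta .
\]
The rest of Steps 4 and 5 goes through with $\sqrt\zeta$ in place of $\zeta$.

\section{Proof of Theorem~\ref{th:weak}}\label{app:weak}

\subsection{Part (a)}

The pairs with $R_{ij}\le R$ contribute a symmetric matrix with row sums at most $\eta\,\nu_G(R)$, and hence with norm at most $\eta\,\nu_G(R)$.

For the other pairs, draw a spanning tree of each component of the reduced graph, with probability proportional to the product of its weights. By Kirchhoff's formula \cite[Ch.~4]{lyons}, the edge $ij$ is present with probability $\beta_{ij}R_{ij}$. Fix a root in each component, and let $\pi_{ij}$ be the probability that $j$ is the parent of $i$. Then
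\[
\pi_{ij}+\pi_{ji}=\beta_{ij}R_{ij},\qquad\textstyle\sum_j\pi_{ij}\le1 .
\]
Set $F_{ij}=\pi_{ij}/R_{ij}$ if $R<R_{ij}<\infty$, and $F_{ij}=0$ otherwise. The remaining part of $B^\eta$ is dominated entrywise by $F+F^\top$. The row sums of $F$ are at most $1/R$. Its column sums are at most $\Lambda$, since $F_{ij}\le\beta_{ij}$. By the Schur test, $\|F\|_2\le\sqrt{\Lambda/R}$.

\subsection{Part (b)}

Let $0\le w_{ij}\le\beta_{ij}$ be symmetric weights. For $U\subseteq\V$, write $w(U)$ for the total weight of the unordered pairs inside $U$. The reduced graph is generally not planar, but it inherits small separators. The choice of annulus in the following proof is that of \cite{harpeled}, and the bound on energy by area follows \cite{spielmanteng}.

\begin{lem}\label{le:sep}
If $G$ is $\Lambda$-planar and $w(U)>5\Lambda$, then $U$ splits into two parts, each of weight at most $0.9\,w(U)$, such that the weight between them is at most $5\sqrt{\Lambda w(U)}$.
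\end{lem}
\begin{IEEEproof}
The buses, crossing points and segments form a planar network $G'$. By Cauchy--Schwarz along each line, the energy in $G'$ of any potential is at least the energy in $G$ of its restriction to the buses. By Koebe's theorem \cite{koebe}, the nodes $v$ of $G'$ can be represented by discs $\mathcal D_v$ with disjoint interiors, such that adjacent nodes have tangent discs. Let $z_v$ be the centers.

For $i\in U$, place the mass $\sum_{j\in U}w_{ij}\le\Lambda$ at $z_i$. The total mass is $2w(U)$. Take a closed disc of least radius that contains mass at least $w(U)/5$. Its radius is positive, because $w(U)/5>\Lambda$. Translate and rescale so that it is the unit disc.

The disc $|z|\le2$ is covered by nine discs of radius $2\sqrt2/3<1$. Each has mass less than $w(U)/5$. So the region $|z|>2$ also has mass at least $w(U)/5$.

Let $\phi(z)=\min\{1,\max\{0,|z|-1\}\}$, and let $o_v$ be the oscillation of $\phi$ on $\mathcal D_v$. A ray from the origin through $z_v$ meets $\mathcal D_v$ in part of a diameter, on which $|z|$ takes every value that it takes on $\mathcal D_v$. The portion with $1\le|z|\le2$ has length $o_v$. The disc with this portion as its diameter lies both in $\mathcal D_v$ and in the annulus $1\le|z|\le2$. Comparing areas gives $\sum_vo_v^2\le12$.

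Tangent discs share a point, so $|\phi(z_u)-\phi(z_v)|\le o_u+o_v$ on every segment $uv$. The energy of the potential $\phi(z_v)$ in $G'$ is thus at most $2\Lambda\sum_vo_v^2\le24\Lambda$. By \eqref{eq:kron}, the vector $x_i=\phi(z_i)$ satisfies $x^\top Lx\le24\Lambda$.

Split $U$ according to whether $x_i\le s$, with $s$ uniform in $(0,1)$. Each side has mass at most $9w(U)/5$, and hence internal weight at most $0.9\,w(U)$. The expected weight of the cut is
\[
\sum_{\{i,j\}\subseteq U}w_{ij}|x_i-x_j|\le\sqrt{w(U)\,x^\top Lx}\le5\sqrt{\Lambda w(U)} .
\]
Some value of $s$ does at least as well.
\end{IEEEproof}

Starting from $\V$, split every piece of weight greater than $200^2\Lambda$, recursively as in \cite{lipton}. Charge the cut of a piece $U$ to the pairs inside it, at $5w_{ij}\sqrt{\Lambda/w(U)}$ per pair. The split pieces that contain a given pair are nested, and their weights grow by a factor of at least $10/9$ from each to the next. The total charge to the pair is therefore at most
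\[
w_{ij}\,\frac5{200}\sum_{n\ge0}0.9^{n/2}\le\frac{w_{ij}}2 .
\]
So the final pieces have weight at most $200^2\Lambda$ each, and together they retain at least half of $w(\V)$.

Now let $w_{ij}=B^\eta_{ij}$ if one of $i,j$ is in $S$ and the other is in $S'$, and let $w_{ij}=0$ otherwise. A final piece $U$ satisfies
\begin{align*}
w(U)&\le\min\big(200^2\Lambda,\ \eta|S\cap U||S'\cap U|\big)\\
&\le200\sqrt{\Lambda\eta\,|S\cap U||S'\cap U|}.
\end{align*}
Summing over the pieces with Cauchy--Schwarz gives $w(\V)\le400\sqrt{\Lambda\eta|S||S'|}$. The left side of \eqref{eq:sets} is at most $2w(\V)$, which proves \eqref{eq:sets}. The count of lines follows by taking $S=S'=\V$.

To pass to the spectral norm we use a dyadic decomposition, as in \cite{bilu}. Since $B^\eta$ is symmetric and nonnegative, it suffices to bound $x^\top B^\eta x$ for unit vectors $x\ge0$. Let $S_m=\{i:2^{m-1}<x_i\le2^m\}$ and $\alpha_m=2^m|S_m|^{1/2}$, so that $\sum_m\alpha_m^2\le4$. Put $h=\lceil\log_2(\Lambda/\eta)\rceil$. By \eqref{eq:sets}, the blocks $S_m\times S_{m'}$ with $|m-m'|\le h$ contribute at most
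\[
800\sqrt{\Lambda\eta}\sum_{|m-m'|\le h}\alpha_m\alpha_{m'}\le3200(2h+1)\sqrt{\Lambda\eta}.
\]
In the other blocks $x_ix_j\le2^{-h}(x_i^2+x_j^2)$. The row sums of $B^\eta$ are at most $\Lambda$, so these blocks contribute at most $2^{1-h}\Lambda\le2\eta$. This proves \eqref{eq:planarnorm}.

\section{Proofs of the lower bounds}\label{app:lower}

Take $M=D=\sigma=I$ and $t_0=0$, and reveal the whole path on $[0,t]$. The distance between two state matrices is then $\|L-L'\|_2$. We use the standard information-theoretic method; see \cite{bento2} for its use with diffusions. Define
\[
d_t(L,L')=t\,\Tr\big[(L-L')(L+I/t)^{-1}(L-L')\big].
\]

\begin{lem}\label{le:fano}
Let $L_1,\dots,L_n$ be Kron reductions of members of $\F$ onto $N$ generators, or limits of such reductions, at mutual spectral distance greater than $2\varepsilon$. If accuracy $\varepsilon$ is achievable on $\F$ in time $t$, then for every Laplacian $L'$,
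\[
\max_a d_t(L_a,L')\ge\tfrac12\ln n-\ln2 .
\]
\end{lem}
\begin{IEEEproof}
By Girsanov's theorem, the path laws satisfy
\[
\KL(\mathbb P_L\|\mathbb P_{L'})=\frac12\int_0^t\E_L\|(L-L')\delta(s)\|_2^2\,ds .
\]
In an eigenbasis of $L$, the coordinates of $\delta(s)$ are independent. The coordinate with eigenvalue $\mu$ has variance at most $t$, by \eqref{eq:passive}. If $\mu>0$, its variance is also at most the stationary value $1/(2\mu)$. So $\operatorname{Cov}\delta(s)\preceq2(L+I/t)^{-1}$, and the divergence is at most $d_t(L,L')$.

An estimate within $\varepsilon$ identifies the index $a$. The mutual information between a uniform index and the path is at most $\max_a\KL(\mathbb P_{L_a}\|\mathbb P_{L'})$. Fano's inequality now gives the claim. It passes to limits because $d_t$ is continuous and the separation is strict.
\end{IEEEproof}

In the first three constructions we take $N$ even. For odd $N$, add one generator in a component of its own.

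\subsection{Theorem~\ref{th:dichotomy}(a)}

Take a member of $\F$ with a line, and place generators at the two ends of that line. The reduction is a single line of some susceptance $b>0$. With $N/2$ disjoint copies we realize every perfect matching of the generators. This gives at least $(N/2)!$ Laplacians at mutual distance at least $b$. Each has $d_t(L,0)\le t\Tr L=tNb$. For $\varepsilon<b/2$ and large $N$, Lemma~\ref{le:fano} gives $t\ge c\ln N$.

\subsection{Theorem~\ref{th:dichotomy}(b)}

By the triangle inequality, members of $\F$ contain arbitrarily large sets of buses with all pairwise resistances in $[1/\Lambda,2R]$. Divide this range into finitely many intervals of length at most $1/m$, and color each pair of buses by the interval containing its resistance. By Ramsey's theorem, for every $m$ some member has $m$ buses whose pairwise resistances all lie in one interval. Along a subsequence, these intervals converge to a point $R_*$. Put $\theta=2/R_*\in[1/R,2\Lambda]$.

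Fix $n$, and reduce onto $n$ of the selected buses. Let $\Pi_n=I-\one\one^\top/n$. The pseudoinverse of the reduced Laplacian is $-\frac12\Pi_n(R_{ij})\Pi_n$, which converges to $\frac12R_*\Pi_n$. Hence
\begin{equation}
L\to\theta\,\Pi_n . \label{eq:hub}
\end{equation}
The limit is the reduction of a star whose $n$ legs each have susceptance $\theta$, with $\theta$ independent of $n$.

Let $\chi\in\{\pm1\}^N$ have zero sum. Using two disjoint copies with $n=N/2$, one for each sign of $\chi$, we obtain the limit
\begin{equation}
L_\chi=\theta\,\Pi_N-\alpha\,\chi\chi^\top/N \label{eq:two-hubs}
\end{equation}
with $\alpha=\theta$. We analyze \eqref{eq:two-hubs} for any $0<\alpha\le\theta$.

Consider the vectors $\chi=(s,-s)$ with $s\in\{\pm1\}^{N/2}$. By Hoeffding's inequality, the fraction of them with $|\chi^\top\chi'|>N/2$, for a fixed $\chi'$ of this form, is at most $2e^{-N/16}$. A greedy choice therefore gives at least $\frac12e^{N/16}$ vectors with pairwise $|\chi^\top\chi'|\le N/2$.

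For two such vectors, $L_\chi-L_{\chi'}$ has the nonzero eigenvalues $\pm\alpha\sqrt{1-(\chi^\top\chi'/N)^2}$. Its spectral norm is at least $\alpha\sqrt3/2$, and its squared Frobenius norm is at most $2\alpha^2$. Its range lies in $\one^\perp$, an invariant subspace on which $L_\chi\succeq(\theta-\alpha)I$. For $\varepsilon\le\alpha/3$, Lemma~\ref{le:fano} gives
\begin{equation}
\frac{2\alpha^2t}{\theta-\alpha+1/t}\ge\frac N{32}-2\ln2 . \label{eq:hubfano}
\end{equation}
For $\alpha=\theta$ the left side is at most $8\Lambda^2t^2$, and $\alpha/3\ge1/(3R)$. Hence $t\ge c\sqrt N$.

\subsection{Proposition~\ref{pr:cubic}}

The effective resistance between any two vertices of the cube $\{1,\dots,m\}^3$ is bounded by an absolute constant \cite{chandra}. Apply the Ramsey argument above to the vertices of one face. It gives a constant $\theta>0$ and, for every $N$, a sequence of cubes with $N$ marked vertices on a face for which \eqref{eq:hub} holds.

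Place a mirror copy of the cube at distance one from that face. Join the two cubes by lattice edges at $N/2$ of the marked vertices, and nowhere else. Put generators at the other $N/2$ marked vertices of each cube.

Kron reduction can be performed in stages, first onto the marked vertices and then onto the generators. The second stage is continuous at the limit, since the limiting network is connected. We may therefore replace each cube by a star with legs $\theta$. The two centers are then joined by $N/2$ parallel paths, each of susceptance $g=\theta/(2+\theta)$.

Let $\chi$ record which cube contains each generator. Potentials orthogonal to $\one$ and $\chi$ leave both centers at zero, so they are eigenvectors with eigenvalue $\theta$. By symmetry $\chi$ is also an eigenvector, with the centers at $\pm h$ and eigenvalue
\[
\min_h\big[\theta(1-h)^2+2gh^2\big]=\frac{2\theta}{4+\theta}.
\]
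So we obtain \eqref{eq:two-hubs} with $\theta-\alpha=2\theta/(4+\theta)\in(0,\theta)$. Now \eqref{eq:hubfano} gives $t\ge cN$ for $\varepsilon_0=\alpha/3$.

\subsection{Theorem~\ref{th:planar}}

Let $b=\Lambda/2$ and $q=\lfloor\sqrt N\rfloor-1$. Form $q+1$ disjoint stars of generators with centers $0,\dots,q$. Each star has $q$ leaves, attached by lines of susceptance $b/q$. Leave any remaining generators isolated, and call the resulting Laplacian $L_\emptyset$.

The indicator of a center has squared projection $1/(q+1)$ on the kernel of $L_\emptyset$. The rest of it is an eigenvector with eigenvalue $b(q+1)/q$. So the block of $(L_\emptyset+I/t)^{-1}$ indexed by the centers is diagonal, with entries at most $t/q+1/b$.

Put $m=\lfloor b^2/(9\varepsilon^2)\rfloor$. The assumptions on $\varepsilon$ give $m\ge1$ and $c\,\varepsilon^{-2}\le m\le CN^{1/5}$. For an $m$-subset $S\subseteq\{1,\dots,q\}$, join center $0$ to every center in $S$ by a line of susceptance $b/m$. The result is a forest that satisfies \eqref{eq:degree}, with Laplacian $L_S\succeq L_\emptyset$.

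The difference $L_S-L_{S'}$ is supported on the centers, and
\[
\|L_S-L_{S'}\|_F^2=3|S\triangle S'|\,b^2/m^2\le6b^2/m .
\]
Since $(L_S+I/t)^{-1}\preceq(L_\emptyset+I/t)^{-1}$,
\[
d_t(L_S,L_{S'})\le6b^2\,t\,(t/q+1/b)/m .
\]
If $|S\cap S'|\le m/2$, then column $0$ of $L_S-L_{S'}$ has norm at least $b/\sqrt m\ge3\varepsilon$. For a fixed $S$, the fraction of $m$-subsets that violate this condition is at most $2^m(m/q)^{m/2}$. A greedy choice gives at least $(q/4m)^{m/2}$ separated models, and $\ln(q/4m)\ge\frac14\ln N$ for large $N$.

If $t\le q$, Lemma~\ref{le:fano} yields $Ct/m\ge c\,m\ln N$, and so $t\ge c\,\varepsilon^{-4}\ln N$. If $t>q$, the same bound holds because $\varepsilon^{-4}\ln N\le N^{2/5}\ln N\le q$ for large $N$.

\begin{thebibliography}{99}

\bibitem{lokhov} A.~Y. Lokhov, M.~Vuffray, D.~Shemetov, D.~Deka, and M.~Chertkov, ``Online learning of power transmission dynamics,'' in \emph{Power Systems Computation Conference}, 2018, arXiv:1710.10021.

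\bibitem{wang} X.~Wang, J.~Bialek, and K.~Turitsyn, ``PMU-based estimation of dynamic state Jacobian matrix and dynamic system state matrix in ambient conditions,'' \emph{IEEE Trans. Power Syst.}, vol.~33, 2018.

\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018.

\bibitem{bento} J.~Bento, M.~Ibrahimi, and A.~Montanari, ``Learning networks of stochastic differential equations,'' in \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{gaiffas} S.~Ga\"iffas and G.~Matulewicz, ``Sparse inference of the drift of a high-dimensional Ornstein--Uhlenbeck process,'' \emph{J. Multivariate Anal.}, vol.~169, 2019.

\bibitem{han} F.~Han, H.~Lu, and H.~Liu, ``A direct estimation of high dimensional stationary vector autoregressions,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

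\bibitem{dorfler} F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~60, 2013.

\bibitem{cpw} V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, ``Latent variable graphical model selection via convex optimization,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{jalali} A.~Jalali and S.~Sanghavi, ``Learning the dependence graph of time series with latent factors,'' in \emph{International Conference on Machine Learning}, 2012.

\bibitem{candes} E.~Cand\`es and T.~Tao, ``The Dantzig selector: Statistical estimation when $p$ is much larger than $n$,'' \emph{Ann. Statist.}, vol.~35, 2007.

\bibitem{arellano} M.~Arellano and O.~Bover, ``Another look at the instrumental variable estimation of error-components models,'' \emph{J. Econometrics}, vol.~68, 1995.

\bibitem{bickel} P.~J. Bickel and E.~Levina, ``Covariance regularization by thresholding,'' \emph{Ann. Statist.}, vol.~36, 2008.

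\bibitem{srivastava} D.~A. Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol.~40, 2011.

\bibitem{alev} V.~L. Alev, N.~Anari, L.~C. Lau, and S.~Oveis Gharan, ``Graph clustering using effective resistance,'' in \emph{Innovations in Theoretical Computer Science}, 2018, arXiv:1711.06530.

\bibitem{spielmanteng} D.~A. Spielman and S.-H. Teng, ``Spectral partitioning works: Planar graphs and finite element meshes,'' \emph{Linear Algebra Appl.}, vol.~421, 2007.

\bibitem{harpeled} S.~Har-Peled, ``A simple proof of the existence of a planar separator,'' arXiv:1105.0103, 2011.

\bibitem{laurent} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.

\bibitem{lyons} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

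\bibitem{koebe} P.~Koebe, ``Kontaktprobleme der konformen Abbildung,'' \emph{Ber. S\"achs. Akad. Wiss. Leipzig, Math.-Phys. Kl.}, vol.~88, 1936.

\bibitem{lipton} R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol.~9, 1980.

\bibitem{bilu} Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, 2006.

\bibitem{bento2} J.~Bento, M.~Ibrahimi, and A.~Montanari, ``Information theoretic limits on learning stochastic differential equations,'' in \emph{IEEE International Symposium on Information Theory}, 2011.

\bibitem{chandra} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol.~6, 1996.

\end{thebibliography}

\end{document}
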